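# How Fast Must Mini-batches Grow to Break Dependence? Exact Thresholds for Streaming SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the mini-batches of unprojected Stochastic Gradient Descent (SGD) must grow for its mean-square error to converge on mixing data streams. We consider convex losses whose curvature has Weibull-type tails, such as least squares with Gaussian regressors, and find the worst-case critical batch size together with its leading constant. At update $t$, it is of order (i) $\log t$ for geometrically ergodic Markov chains, (ii) $\log^2 t$ for geometrically mixing streams, and (iii) $t^{1/b-1}\log^{1/b}t$ for the mixing rate $\exp(-\lambda k^b)$ with $b<1$. Above the threshold, the Polyak-Ruppert average attains the asymptotic variance of the offline estimator in mean square. Below it, the mean-square error can grow like $t^{ct}$. In particular, no constant batch size suffices, however large.

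## 1 Introduction

Many learning systems receive their data as a stream, in which neighbouring observations are dependent. SGD suits this setting because it uses each observation once. On independent data, averaging its iterates also makes it statistically efficient (Polyak and Juditsky, 1992; Bach and Moulines, 2011).

Mini-batching is a common remedy for dependence (Ma et al., 2022). Godichon-Baggioni, Werge and Wintenberger (2023), henceforth GWW, propose batches of size $n_t=\lceil C_\rho t^\rho\rceil$ and bound the mean-square error of the resulting methods. Their analysis offers two ways to neutralize dependence: a large constant batch, or any growth rate $\rho>0$. This raises two questions. Is growth ever necessary, and if so, how much?

Existing guarantees with unbounded curvature do not settle this. Those for moments or tails typically restrict the dynamics of large observations, through exponential moments of sums along the path (Guo, Ljung and Wang, 1997), a super-Lyapunov drift condition (Durmus et al., 2021), or conditionally sub-Gaussian regressors (Shen, Zhang and Zhou, 2026). Almost sure rates hold much more widely (Kouritzin and Sadeghi, 2015), but they do not control the mean-square error.

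Notably, some restriction is needed. Li and Wu (2026) exhibit a uniformly ergodic design with Gaussian marginals for which constant-step SGD has no stationary moments, and they study limit laws instead. We show that growing batches restore the moments under mixing and marginal tail conditions alone, and we compute the growth required.

**Contributions.** Our results can be summarized as follows.

- **Exact critical batch sizes.** For three classes of streams, we give an explicit sequence $(n_t^*)$ such that batches of size $(1+\varepsilon)n_t^*$ succeed on the whole class, while batches of size $(1-\varepsilon)n_t^*$ do not.
- **Efficiency above the threshold.** The averaged estimate matches the linearized offline estimator in mean square, without projection, clipping or discarding data.
- **A gap between Markov and mixing streams.** At the same geometric rate, general mixing streams need batches larger by a factor of order $\log t$.
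- **Small steps cannot replace growing batches.** For Laplace regressors and bounded batches, every non-increasing, non-summable learning rate has unbounded mean-square error on a single fixed Markov stream.

**Organization.** Section 2 gives the framework, Section 3 states and discusses the results, and Section 4 gives examples. All proofs are in Appendix A.

## 2 Problem Formulation, Assumptions, and Methods

Let $(\xi_i)_{i\in\mathbb Z}$ be strictly stationary. We seek the minimizer $\theta^*\in\mathbb R^d$ of $F(\theta)=\mathbb E[f(\theta;\xi_0)]$, and we write $g_i=\nabla f(\theta^*;\xi_i)$ for the scores.

### 2.1 Assumptions on Objective Functions: Convexity and Smoothness

**Assumption 1 (objective).** There are $\mu,C>0$ and a positive definite matrix $H$ such that, for all $\theta$,
$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2,\qquad \|\nabla F(\theta)-H(\theta-\theta^*)\|\le C\|\theta-\theta^*\|^2 .$$

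Up to constants, this follows from the quasi-strong convexity and Hessian regularity assumed by GWW, with $H=\nabla^2F(\theta^*)$.

### 2.2 Assumptions on Gradient Estimates: Tails and Dependence

**Assumption 2 ($\kappa$-tails).** Each $f(\cdot;\xi)$ is convex with a $K(\xi)$-Lipschitz gradient. Writing $K_i=K(\xi_i)$, we have $\mathbb E\exp(cK_0^\kappa)<\infty$ for some $c,\kappa>0$. The score $g_0$ has moments of all orders.

For least squares, $K$ is the squared norm of the regressor. Gaussian regressors give $\kappa=1$ and Laplace regressors give $\kappa=1/2$.

Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\xi_i:i\le0)$ and $B\in\sigma(\xi_i:i\ge k)$. Let $\beta(k)\ge\alpha(k)$ be the total variation distance between the joint law of this past and future and the product of their laws.

**Assumption 3 (dependence).** For some $\lambda>0$ and $C_0\ge1$, one of the following holds for all $k\ge1$.

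- **(M)** $\xi_i=\varphi(Z_i)$ for a stationary Markov chain with kernel $P$ and invariant law $\pi$. There is a function $V\ge1$ with $\pi(V)<\infty$ and $\int V\,d|P^k(z,\cdot)-\pi|\le C_0e^{-\lambda k}V(z)$.
- **(G)** $\alpha(k)\le C_0e^{-\lambda k}$. In this regime we set $b=1$.
- **(S)** $\alpha(k)\le C_0e^{-\lambda k^b}$ for some $b\in(0,1)$.

Regime (M) implies (G) with the same $\lambda$.

### 2.3 Stochastic Streaming Optimization Methods

Let $N_t=n_1+\dots+n_t$, and let $\mathcal B_t=\{N_{t-1}+1,\dots,N_t\}$ be the $t$-th batch. From a deterministic $\theta_0$, the streaming gradient estimate of GWW and its average are
$$\textbf{(SSG)}\quad\theta_t=\theta_{t-1}-\frac{\gamma_t}{n_t}\sum_{i\in\mathcal B_t}\nabla f(\theta_{t-1};\xi_i),\qquad\quad\textbf{(ASSG)}\quad\bar\theta_t=\frac1{N_t}\sum_{s=1}^tn_s\theta_{s-1}.$$

**Assumption 4 (schedule).** We have $\gamma_t=t^{-a+o(1)}$ with $a\in(1/2,1)$. The sequences $n_t$ and $L_t=n_t/\gamma_t$ are non-decreasing, and $n_{2t}/n_t$ is bounded.

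This includes the schedules $n_t=\lceil C_\rho t^\rho\rceil$ and $\gamma_t=C_\gamma n_t^\beta t^{-\alpha}$ of GWW, with $\beta\in[0,1]$ and $a=\alpha-\rho\beta$.

## 3 Convergence Analysis

We study $\delta_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $\bar\delta_t=\mathbb E\|\bar\theta_t-\theta^*\|^2$. Let $\bar K_t$ and $\bar g_t$ be the averages of $K_i$ and $g_i$ over $\mathcal B_t$. The analysis rests on the total expansion
$$W=\sum_{t\ge1}\log\max\{1,\gamma_t\bar K_t\}.$$

**Lemma 1.** Under Assumption 2,
$$\|\theta_t-\theta^*\|\le e^W\Big(\|\theta_0-\theta^*\|+\sum_{s\le t}\gamma_s\|\bar g_s\|\Big).$$

### 3.1 Critical Mini-batches $(n_t^*)$

Suppose $a\kappa<1$, which is automatic when $\kappa\le1$. Put $\chi=(1-a\kappa)/\kappa$ and define
$$n_t^*=\begin{cases}\dfrac{2\chi}{\lambda}\,\log t&\text{in regime (M)},\\[3mm]\dfrac{(1-a\kappa)^2}{2\kappa\lambda\log2}\,\log^2t&\text{in regime (G)},\\[3mm]\dfrac{(2\chi/\lambda)^{1/b}}{b\,(1-2^{1-1/b})}\;t^{1/b-1}\log^{1/b}t&\text{in regime (S)}.\end{cases}\tag{1}$$

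### 3.2 Streaming Gradients Above the Threshold

Let $\Sigma=\sum_{k\in\mathbb Z}\mathbb E[g_0g_k^\top]$ and $\Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1})$.

**Theorem 1 (convergence of SSG/ASSG).** Suppose Assumptions 1–4 hold. Suppose also that either $a\kappa<1$ and $\liminf n_t/n_t^*>1$, or $a\kappa>1$. Then $\delta_t\le t^{o(1)}\gamma_t/n_t$, and
$$\mathbb E\Big\|\bar\theta_t-\theta^*+\frac{H^{-1}}{N_t}\sum_{i=1}^{N_t}g_i\Big\|^2\le\frac{t^{-\min\{1-a,\;2a-1\}+o(1)}}{N_t}.\tag{2}$$
In particular, $N_t\bar\delta_t\to\Lambda$.

**Sketch of proof.** The main step is to show that $\mathbb Ee^{pW}<\infty$ for some $p>2$. Consider regime (G) and events of probability about $e^{-x}$. The stream can keep $K_i^\kappa$ above $x^u$ for about $\lambda^{-1}(1-u)x\log_2x$ observations. Each batch in such a run adds $\kappa^{-1}(u-a\kappa)\log x$ to $W$. Maximizing $(1-u)(u-a\kappa)$ gives the constant in (1).

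One must also show that interleaving different levels $u$ does no better. Lemma 2 does this with a weighted inequality, proved by deleting observations along a randomly shifted dyadic grid. Lemma 1 then makes rare trajectories negligible, and a pathwise argument handles the others.

**Related work.** Durmus et al. (2021) allow non-symmetric matrices and single-sample updates. However, their drift and growth conditions force $\kappa>1$, and they do not cover general mixing streams. Deleting gaps on many scales is a classical device (Bryc and Dembo, 1996; Merlevède, Peligrad and Rio, 2009). The Bernstein inequality in the latter work loses a factor $\log n\log\log n$ and has unspecified constants, so it is not precise enough for (1).

### 3.3 Streaming Gradients Below the Threshold

Consider scalar least squares,
$$\xi_i=(X_i,Y_i),\qquad Y_i=\theta^*X_i+\epsilon_i,\qquad f(\theta;\xi_i)=\tfrac12(Y_i-\theta X_i)^2,\tag{3}$$
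where the $\epsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $(X_i)$. Here $K_i=X_i^2$.

**Theorem 2 (divergence of SSG/ASSG).** Let $G$ be any law on $\mathbb R$ with $-\log G(X^2\ge y)\asymp y^\kappa$ as $y\to\infty$. Fix one of the three regimes and its parameters $\lambda,b$. Suppose Assumption 4 holds, $a\kappa<1$, and $\limsup n_t/n_t^*<1$.

Then there is a stationary sequence $(X_i)$ with marginal $G$ such that (3) satisfies Assumptions 1–3 in that regime and, for some $c>0$,
$$\min\{\delta_t,\bar\delta_t\}\ge t^{ct}\qquad\text{for every }\theta_0\text{ and all large }t.$$
In regime (M), the chain is uniformly ergodic. In regimes (G) and (S), the stream satisfies the stronger bound $\beta(k)\le e^{-\lambda k^b}$.

**Sketch of proof.** It suffices to make all of the first $N_t$ regressors large with enough probability. In regime (M), we use the refresh chain of Li and Wu (2026). In regime (G), Theorem 1 shows that no geometrically ergodic chain can reach the threshold. We instead insert long runs of large regressors together with signed corrections, which hide a run as soon as a sufficiently long window of it is unobserved. The resulting signed measure turns out to be a probability.

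**Power-law mini-batches.** Let $n_t=\lceil C_\rho t^\rho\rceil$ and $a\kappa<1$. By the two theorems, convergence holds on the whole class if and only if
$$\rho>0\quad\text{in (M) and (G)},\qquad\qquad\rho>1/b-1\quad\text{in (S)}.$$
The range $\rho<1$ used by GWW thus covers exactly $b>1/2$. No value of $\rho$ covers all streams with a given polynomial mixing rate, since that class contains (S) for every $b$.

**Relation to the assumptions of GWW.** For deterministic $\theta$, the streams of Theorem 2 satisfy the dependence, expected smoothness and gradient noise conditions of GWW, with no bias. Their proofs apply these conditions at the random point $\theta_{t-1}$. Theorem 2 shows that this is a real strengthening, which cannot be deduced from mixing and marginal moments.

**Small steps cannot replace growing batches.** Let $\kappa<1$, let $(n_t)$ be bounded, and let $(\gamma_t)$ be non-increasing with $\sum\gamma_t=\infty$. For $a\in(1,1/\kappa)$, we have $\min_{s\le t}\gamma_s\ge t^{-a}$ for infinitely many $t$. The proof of Theorem 2 uses only this property of the steps at time $t$. Hence $\limsup\delta_t=\infty$ on the refresh chain.

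## 4 Examples

### 4.1 Gaussian Regressors

Take least squares with Gaussian marginals and $\gamma_t=t^{-2/3}$. The critical size is $2\log t/(3\lambda)$ in regime (M), and $\log^2t/(18\lambda\log2)$ in regime (G). The choice $n_t=\lceil\log^3(1+t)\rceil$ works in both regimes, for every $\lambda$ and $\kappa$.

### 4.2 AR Model

Let $X_i=\theta^*X_{i-1}+\epsilon_i$ be stationary, with $|\theta^*|<1$ and i.i.d. Laplace innovations, and use the squared loss. The chain $(X_{i-1},X_i)$ satisfies (M) by the usual drift criterion (Meyn and Tweedie, 2009, Chapter 16), and $\kappa=1/2$. Under Assumption 4, any batches with $n_t/\log t\to\infty$ therefore give $N_t\bar\delta_t\to1-(\theta^*)^2$.

### 4.3 Discussion

The thresholds are worst-case over each class, and a particular stream may need less. The divergence is caused by very rare events, so a simulation with finitely many replications will usually miss it. It concerns the unprojected methods only.

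## 5 Conclusions and Future Work

We determined the batch growth that separates mean-square efficiency from divergence for streaming SGD, including the leading constant, in three classes of dependent streams.

**Future perspectives.** Three cases remain open: (a) the critical window $n_t\sim n_t^*$ and the boundary $a\kappa=1$; (b) non-convex sample losses, for which small steps can also expand; (c) batch sizes chosen from the data.

## A Proofs

We translate so that $\theta^*=0$. Constants $c,C$ may change between lines, and $\|\cdot\|_p$ is the $L^p$ norm. Assumption 4 implies that $n_t$ grows at most polynomially and that $N_t\asymp tn_t$.

**Proof of Lemma 1.** The batch loss is convex with a $\bar K_t$-Lipschitz gradient. Let $v$ be the difference of its gradients at two points that differ by $u$. Co-coercivity gives
$$\|u-\gamma_tv\|^2\le\|u\|^2+(\gamma_t^2-2\gamma_t/\bar K_t)\|v\|^2\le\max\{1,\gamma_t\bar K_t\}^2\|u\|^2,$$
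the case $\bar K_t=0$ being trivial. Thus $\|\theta_t\|\le\max\{1,\gamma_t\bar K_t\}\|\theta_{t-1}\|+\gamma_t\|\bar g_t\|$, and we iterate. ∎

### A.1 Joint Occurrence of Rare Events

Let $I_1,I_2,\dots$ be disjoint integer intervals, listed from left to right, and let $A_j\in\sigma(\xi_i:i\in I_j)$. For a finite set $S$ of indices, write $\mathbb P(S)=\mathbb P(\bigcap_{j\in S}A_j)$. In regimes (G) and (S), put
$$\tau(y)=\big((y+\log 4C_0)/\lambda\big)^{1/b}.$$
Suppose that $S_1$ precedes $S_2$, and that the intervals strictly between them have total length at least $\tau(y_1+y_2)$. The definition of $\alpha(k)$ gives
$$\mathbb P(S_1)\le\tfrac12e^{-y_1},\quad\mathbb P(S_2)\le\tfrac12e^{-y_2}\quad\Longrightarrow\quad\mathbb P(S_1\cup S_2)\le\tfrac12e^{-y_1-y_2}.\tag{4}$$

**Lemma 2.** Assume (G) and fix $\varepsilon\in(0,1)$. Let $M$ be a sufficiently large power of two, and let $1\le l\le M^{1/2}$. Suppose that $|I_j|\ge l$ and $\mathbb P(A_j)\le\frac12\exp(-M^{r_j})$ for integers $r_j\ge1$. For integers $r\ge r_j$, define
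$$\omega_r(j)=\frac{\lambda l}{(1+\varepsilon)^2(r-r_j+1/\varepsilon)\log_2M},\qquad\omega_r(S)=\sum_{j\in S}\omega_r(j).$$
Then every non-empty $S$ with $\max_{j\in S}r_j\le r$ satisfies
$$\mathbb P(S)\le\tfrac12\exp\big(-\min\{M^r,\omega_r(S)\}\big).$$

**Proof.** We use induction on $r$. The claim is immediate if some $r_j$ equals $r$, which covers $r=1$. Suppose therefore that all $r_j\le r-1$.

All weights are at most $M^{1/2}$. By removing elements of $S$, we may assume that $\omega_r(S)\le M^r+M^{1/2}$ without changing the minimum in the claim. Put $\omega=\omega_{r-1}$. Since $\omega\le2\omega_r$, we have $\omega(S)\le4M^r$. Relabel $S$ as $\{1,\dots,m\}$ and set $y_j=\omega(1)+\dots+\omega(j)$, with $y_j=\omega(j)=0$ for $j\le0$.

*Deleting indices.* Shift the half-open dyadic intervals of the real line by a uniform variable on $[0,4M^r)$. For each power of two $s\in[M^{r-1},4M^r]$, the midpoints of the intervals of length $s$ form a uniformly shifted lattice of spacing $s$. Add the lattice of endpoints of the intervals of length $4M^r$. This gives $\log_2M+4$ lattices.

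For a lattice of spacing $s$, put $q_s=\lceil\tau(s+M^{1/2})/l\rceil$, and delete $j$ if $(y_{j-q_s},y_j]$ contains a lattice point. By Cauchy-Schwarz, the expected weight deleted by this lattice is at most
$$\frac1s\sum_{i=0}^{q_s-1}\sum_j\omega(j)\omega(j-i)\le\frac{q_s}{s}\sum_j\omega(j)^2 .$$
Since $s\ge M$, we have $q_s/s=(1+o(1))/(\lambda l)$ uniformly as $M\to\infty$. The total expected deleted weight is therefore at most $\vartheta\sum_j\omega(j)^2$, where $\vartheta=(1+\varepsilon)\log_2M/(\lambda l)$.

Put $z=r-1-r_j+1/\varepsilon\ge1/\varepsilon$. Then
$$1-\vartheta\omega(j)=1-\frac1{(1+\varepsilon)z}\ge\frac z{z+1}=\frac{\omega_r(j)}{\omega(j)} .$$
Hence, for some shift, the surviving set $S'$ satisfies $\omega(S')\ge\omega_r(S)>0$. Fix that shift.

*Gluing the survivors.* For a grid interval $J$, let $S'_J=\{j\in S':y_j\in J\}$. Its weight is at most $|J|+M^{1/2}$. We claim that $\mathbb P(S'_J)\le\frac12e^{-\omega(S'_J)}$ whenever $S'_J$ is non-empty and $M^{r-1}/2\le|J|\le4M^r$.

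For $|J|=M^{r-1}/2$, this is the induction hypothesis. Now let $|J|=s$ be larger. If only one half of $J$ contains survivors, there is nothing to prove. Otherwise, survivors on opposite sides of the midpoint have at least $q_s$ indices between them. The corresponding intervals have total length at least $\tau(s+M^{1/2})$, so (4) proves the claim for $J$.

Finally, the points $y_j$ meet at most two intervals of length $4M^r$, and the endpoint lattice allows one more use of (4). Thus $\mathbb P(S)\le\mathbb P(S')\le\frac12e^{-\omega_r(S)}$. ∎

### A.2 The Total Expansion

**Proposition 1.** Under the hypotheses of Theorem 1, $\mathbb Ee^{pW}<\infty$ for some $p>2$.

**Proof.** It suffices to find $w<1/2$ such that, as $x\to\infty$,
$$W\le wx+o(x)\quad\text{outside an event of probability at most }e^{-x+o(x)}.\tag{5}$$

Let $E_x$ be the event that $cK_i^\kappa\le x+2\log i$ for all $i\ge1$, with $c$ from Assumption 2. Its complement has probability at most $Ce^{-x}$. On $E_x$, we have $\bar K_t\le C(x+\log t)^{1/\kappa}$. Hence only batches $t\le x^{1/(a\kappa)+o(1)}$ contribute to $W$, and each contributes $O(\log x)$. This proves (5) if $a\kappa>1$.

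Now let $a\kappa<1$, and fix $c_+$ with $1<c_+<\liminf n_t/n_t^*$. The batches $t\le x/\log^2x$ contribute $o(x)$. Cover the remaining batches up to $x^{2/(a\kappa)}$ by disjoint *cells* of $B=\lceil\log^2x\rceil$ consecutive batches. There are $x^{O(1)}$ cells and $x^{O(1)}$ observations in them.

Define the *level* $u$ of a cell by $\max_iK_i^\kappa=x^u$, the maximum being over its observations. For fixed $v>0$,
$$\mathbb P(u\ge v)\le x^{O(1)}e^{-cx^v}.\tag{6}$$
On $E_x$, we have $u\le1+o(1)$, and the contribution of the cell to $W$ is at most
$$\kappa^{-1}\,(u-a\kappa+o(1))_+\,B\log x.\tag{7}$$
Both estimates are uniform over cells. Call a cell *active* if $u\ge a\kappa/2$. Only active cells contribute.

In regimes (M) and (S), put $m=\lceil wx/(\chi B\log x)\rceil$. If fewer than $m$ cells are active, then (7) gives $W\le wx+o(x)$ on $E_x$. There are $x^{O(m)}=e^{o(x)}$ choices of $m$ cells. It thus suffices to show that $m$ given cells are all active with probability at most $e^{-x+o(x)}$.

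*Regime (M).* Each cell has at least $l=2c_+\chi B\log x/\lambda$ observations. Let $A$ be the set of states at which $K^\kappa\ge x^{a\kappa/2}$, and put $h=x^{a\kappa/3}$. For fixed $\varepsilon\in(0,1)$, Hölder's inequality gives
$$P^k(\mathbb 1_AV^{1-\varepsilon})\le\pi(A)^\varepsilon\pi(V)^{1-\varepsilon}+2^\varepsilon(C_0e^{-\lambda k}V)^{1-\varepsilon}\le Ce^{-(1-\varepsilon)\lambda\min\{k,h\}}V^{1-\varepsilon}.$$
Choose one index $i_j$ in each of the $m$ cells, which can be done in $e^{o(x)}$ ways. By the Markov property,
$$\mathbb P(Z_{i_1},\dots,Z_{i_m}\in A)\le C^m\exp\Big(-(1-\varepsilon)\lambda\sum_{j<m}\min\{i_{j+1}-i_j,h\}\Big).$$
Any $B$ consecutive differences add up to at least $(B-1)l$, which is less than $h$. The truncated sum is therefore at least $(1-o(1))ml$. Since $\lambda ml\sim2c_+wx$, we conclude by choosing $w<1/2$ and $\varepsilon$ with $2c_+w(1-\varepsilon)>1$.

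*Regime (S).* Give the $j$-th chosen cell the nominal length $c_+\sum_{(j-1)B<t\le jB}n_t^*$, which is at most its true length. The largest nominal length is $l=x^{1/b-1+o(1)}$. By (1), the total is asymptotic to
$$c_+\,(2wx/\lambda)^{1/b}\big/(1-2^{1-1/b}).\tag{8}$$
Choose an integer $J$ with $h=2^{-J}x\asymp x^{a\kappa/3}$. By (6), each cell is active with probability at most $\frac12e^{-h}$. Set
$$s_0=l,\qquad s_i=2s_{i-1}+\tau(2^ih)+2l.$$
A string of chosen cells of nominal length at least $s_i$ splits into three strings of nominal lengths at least $s_{i-1}$, $\tau(2^ih)$ and $s_{i-1}$. By (4) and induction, all its cells are active with probability at most $\frac12e^{-2^ih}$. Moreover,
$$s_J\le3\cdot2^Jl+\sum_{i=0}^{J-1}2^i\tau(2^{-i}x)\le(1+o(1))\frac{(x/\lambda)^{1/b}}{1-2^{1-1/b}} .$$
This is smaller than (8) if we choose $w<1/2$ with $c_+(2w)^{1/b}>1$.

*Regime (G).* Write $n_t^*=C^*\log^2t$. Each cell has at least $l=c_+C^*B\log^2x$ observations. Fix $\varepsilon\in(0,1)$ and an integer $R\ge4/(a\kappa)$. Let $M$ be the power of two in $[x^{1/R},2x^{1/R})$.

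Give an active cell the label $r_j=\min\{R,\lfloor Ru\rfloor-1\}\ge1$ and the weight $\omega_R(j)$ of Lemma 2. This label implies the event $\{u\ge(r_j+1)/R\}$, which has probability at most $\frac12\exp(-M^{r_j})$ by (6).

All weights are of order $\log^3x$. If the active cells have total weight at least $x$, then so does a subfamily of $O(x/\log^3x)$ of them. There are $e^{o(x)}$ choices of such a subfamily and its labels. By Lemma 2, each occurs with probability at most $e^{-x}$.

We may therefore assume that $E_x$ holds and that the total weight is below $x$. On $E_x$, we have $R-r_j\le R(1-u)+2$. Put $\iota=(2+1/\varepsilon)/R$. By (7), the ratio of a cell's contribution to its weight is at most
$$\frac{(1+\varepsilon)^2(u-a\kappa)_+(1-u+\iota)}{c_+C^*\kappa\lambda\log2}+o(1)\le\frac{(1+\varepsilon)^2}{2c_+}\Big(1+\frac{\iota}{1-a\kappa}\Big)^2+o(1).$$
Taking $\varepsilon$ small and then $R$ large makes the right side less than some $w<1/2$. This proves (5). ∎

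### A.3 Proof of Theorem 1

Lemma 1, Proposition 1 and Hölder's inequality give, for some $p>2$,
$$\big\|\max_{s\le t}\|\theta_s\|\big\|_p\le Ct.\tag{9}$$

We use the following consequence of Rio (2017, Theorem 2.2) and Cauchy-Schwarz. If $\alpha(k)$ decays faster than every power, then for every integer $q\ge1$ and every centered real function $\phi$,
$$\Big\|\sum_{i=1}^m\phi(\xi_i)\Big\|_{2q}\le C_q\,m^{1/2}\|\phi(\xi_0)\|_{4q},\tag{10}$$
where $C_q$ depends only on $q$ and the mixing coefficients.

*A typical event.* Fix $\varepsilon\in(0,1/20)$ and a large $A$. Let $T$ be a large power of two, and put $L=L_T\ge T^{1/2}$. For $t\in[T/2,2T]$, we have $n_t\asymp n_T$, $\gamma_t=T^{-a+o(1)}$ and $L_t=LT^{o(1)}$. Define
$$U_i(\theta)=\nabla f(\theta;\xi_i)-g_i-\nabla F(\theta).$$
This field is centered, vanishes at $0$, and is $(K_i+\mathbb EK_0)$-Lipschitz.

Let $\mathcal E_T$ be the event on which the following hold:

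- $\max_{s\le2T}\|\theta_s\|\le T^A$ and $\max_{1\le i\le N_{2T}}K_i\le T^\varepsilon$;
- for all intervals $I\subset[1,N_{2T}]$ and all $\theta,\theta'$ of norm at most $T^A$,
$$\Big\|\sum_{i\in I}g_i\Big\|\le T^\varepsilon|I|^{1/2},\qquad\Big\|\sum_{i\in I}\big(U_i(\theta)-U_i(\theta')\big)\Big\|\le T^\varepsilon|I|^{1/2}\big(\|\theta-\theta'\|+L^{-1}\big).\tag{11}$$

To obtain (11), take a net of the ball with mesh $1/(5LN_{2T})$. It has polynomially many points. Apply (10) with large $q$, Markov's inequality and a union bound to all intervals and pairs of net points, and extend by the Lipschitz property. Together with (9), this gives $\mathbb P(\mathcal E_T^c)=O(T^{-p(A-1)})$. We now work on $\mathcal E_T$.

*The last iterate.* Put $\eta=T^{-3\varepsilon}$ and $\zeta=T^{2\varepsilon}L^{-1/2}=o(\eta)$. Consider a stretch $(s,s']\subset(T/2,2T]$ with $\eta'=\sum_{s<t\le s'}\gamma_t\le2\eta$. It contains at most $L$ observations.

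The weights $1/L_t$ are monotone, so (11) and summation by parts apply. Over this stretch, the weighted partial sums of the $g_i$ have norm at most $\zeta$, and those of the $U_i(\theta_s)$ have norm at most $\zeta(1+\|\theta_s\|)$.

Let $D=\max_{s\le t\le s'}\|\theta_t-\theta_s\|$. Then $D\le\zeta+2\eta T^\varepsilon(\|\theta_s\|+D)$, so $D\le2\zeta+4\eta T^\varepsilon\|\theta_s\|$. It follows that
$$\|\theta_{s'}-\theta_s+\eta'\nabla F(\theta_s)\|\le\zeta(2+\|\theta_s\|)+2\eta T^\varepsilon D\le3\zeta+o(\eta)\|\theta_s\|.$$
If also $\eta'\ge\eta$, Assumption 1 and the Lipschitz continuity of $\nabla F$ give
$$\|\theta_{s'}\|\le(1-\mu\eta/4)\|\theta_s\|+3\zeta.$$
Divide $(T/2,2T]$ into such stretches, the last possibly incomplete. By time $T$, the initial bound $T^A$ has been multiplied by $\exp(-T^{1-a+o(1)})$. Therefore
$$\|\theta_t\|\le T^{6\varepsilon}L^{-1/2}\qquad(T\le t\le2T).\tag{12}$$
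Substituting (11) and (12) into the recursion also gives
$$\|\theta_t-\theta_s\|\le T^{8\varepsilon}L^{-1}\big((t-s)n_T\big)^{1/2}\qquad(T\le s<t\le2T,\ t-s\le T^a),\tag{13}$$
since $(t-s)n_T\le LT^{o(1)}$ in this range.

*The average.* Fix $t'\in(T,2T]$, and let all sums over $t$ run through $(T,t']$. Write $\widetilde U_t=\sum_{i\in\mathcal B_t}U_i$. As in Polyak and Juditsky (1992),
$$\begin{aligned}\mathcal R&:=\sum_t\Big(n_tH\theta_{t-1}+\sum_{i\in\mathcal B_t}g_i\Big)\\&=\sum_tL_t(\theta_{t-1}-\theta_t)-\sum_tn_t\big(\nabla F(\theta_{t-1})-H\theta_{t-1}\big)-\sum_t\widetilde U_t(\theta_{t-1}).\end{aligned}$$
By (12) and summation by parts, the first sum has norm at most $T^{7\varepsilon}L^{1/2}$. By Assumption 1, the second has norm at most $T^{1-a+13\varepsilon}$.

For the third, we use a dyadic version of the argument of Young (1936). Let $2^J\le T^a<2^{J+1}$ and $[t]_j=2^j\lfloor(t-1)/2^j\rfloor$. Then
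$$\sum_t\widetilde U_t(\theta_{t-1})=\sum_t\widetilde U_t(\theta_{[t]_J})+\sum_{j=0}^{J-1}\sum_t\Big(\widetilde U_t(\theta_{[t]_j})-\widetilde U_t(\theta_{[t]_{j+1}})\Big).$$
At scale $j$, the arguments are constant on each of at most $T/2^j$ groups of $O(2^jn_T)$ observations. By (11) and (13), each scale $j<J$ contributes at most $CT^{9\varepsilon}Tn_T/L$. By (11) and (12), the first sum has norm at most $T^{1-a+8\varepsilon}$. Altogether,
$$\|\mathcal R\|\le CT^{13\varepsilon}(L^{1/2}+T^{1-a}).\tag{14}$$

*Expectations.* By (9), $\|\theta_t\|_p$ and $\|\mathcal R\|_p$ are bounded by a power of $T$ that does not depend on $A$. For large $A$, Hölder's inequality makes the contribution of $\mathcal E_T^c$ to their $L^2$ norms negligible. Thus (12) and (14) hold in $L^2$, up to constants.

Since $\varepsilon$ is arbitrary, the bound on $\delta_t$ follows. Summing (14) over dyadic $T$ gives
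$$\Big\|N_tH\bar\theta_t+\sum_{i=1}^{N_t}g_i\Big\|_2\le t^{o(1)}(L_t^{1/2}+t^{1-a}),$$
which implies (2) because $N_t\asymp tn_t$. Finally, mixing and the moment assumption make the covariances of $(g_i)$ summable. Hence $N^{-1}\mathbb E\|H^{-1}\sum_{i=1}^Ng_i\|^2\to\Lambda$. ∎

### A.4 Mixing Sequences with Long Runs

For $x,h>0$, put $\sigma(x)=(x/\lambda)^{1/b}$ and
$$\ell_h(x)=\begin{cases}\sigma(x)\log_2(x/h)&\text{if }b=1,\\[1mm]\sigma(x)\,\dfrac{1-(h/x)^{1/b-1}}{1-2^{1-1/b}}&\text{if }b<1.\end{cases}$$
The function $\ell_h$ is convex, non-positive on $(0,h]$, and increasing on $[h,\infty)$. The quantity $\ell_h(x)-r\ell_h(x/r)$ is concave in $r$, vanishes at $r=1$, and equals $\sigma(x)$ at $r=2$. Hence
$$r\,\ell_h(x/r)\ge\ell_h(x)-(r-1)\sigma(x)\qquad(r=1,2,\dots).\tag{15}$$

**Lemma 3.** Fix $u,c_0\in(0,1)$. For all large $x_*$, with $h=x_*^u$, there is a stationary binary sequence $(Z_i)$ such that:

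1. $\mathbb P(Z_1=\dots=Z_N=1)\ge e^{-x}$ whenever $h<x\le x_*$ and $1\le N\le c_0\ell_h(x)$;
2. $\mathbb P(Z_0=1)\le e^{-h/2}$;
3. $\beta(k)\le e^{-\sqrt h}e^{-\lambda k^b}$ for all $k\ge1$.

**Proof.** Put $\ell=c_0\ell_h$ and $N_*=\lfloor\ell(x_*)\rfloor$, and fix $c_0<c_1<c_2<1$. For $1\le n\le N_*$, let $x_n\in(h,x_*]$ solve $\ell(x_n)=n$, and set
$$w_n=e^{-x_n},\qquad k_n=\lceil c_1\sigma(x_n)\rceil,\qquad k_n^+=c_2\sigma(x_n).$$

*Signed runs.* If $n\le k_n$, the only *window* of $[1,n]$ is $[1,n]$ itself. Otherwise, choose as windows some subintervals of length $k_n$, including the first and the last, so that every subinterval of length at least $k_n^+-1$ contains a window. Since $n\le C\sigma(x_n)\log x_*$, we need only $O(\log x_*)$ windows.

For a set $\mathcal W$ of windows, let $y^{\mathcal W}\in\{0,1\}^n$ be zero on their union and one elsewhere. With $\boldsymbol\delta_y$ denoting a point mass, define the signed measure
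$$\Delta_n=w_n\sum_{\mathcal W}(-1)^{|\mathcal W|}\boldsymbol\delta_{y^{\mathcal W}}.$$
It has the following properties, where $\|\cdot\|$ is the total variation norm.

- **(a)** $\|\Delta_n\|\le x_*^Cw_n$.
- **(b)** Its marginal on any set disjoint from some window is zero. In particular, its total mass is zero.
- **(c)** The all-one word has mass $w_n$. For any set $S$, the event of being one throughout $S$ has mass $0$ or $w_n$.
- **(d)** Let $\mathcal W\ne\emptyset$, and let $n_1,\dots,n_r$ be the lengths of the maximal runs of ones in $y^{\mathcal W}$. Then $w_n\le e^{-\sqrt h}\prod_iw_{n_i}$.

Property (a) follows by counting terms. Properties (b) and (c) follow by pairing sets $\mathcal W$ that differ in one unobserved window.

For (d), the case $r=0$ follows from $x_n>h$. If $r\ge1$, every maximal run of zeros has length at least $k_n$, so
$$n-\sum_in_i\ge\max\{1,r-1\}\,c_1\sigma(x_n).\tag{16}$$
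Suppose that $\sum_ix_{n_i}>x':=x_n-\sqrt h$. Jensen's inequality, the shape of $\ell$, and (15) give
$$\sum_in_i\ge r\ell(x'/r)\ge\ell(x')-c_0(r-1)\sigma(x_n).$$
Also, uniformly in $n$,
$$n-\ell(x')\le\sqrt h\,\ell'(x_n)\le Ch^{-1/2}\sigma(x_n)\log x_*=o(\sigma(x_n)).$$
These two bounds contradict (16), which proves (d).

*A positive measure.* For an interval $J$ of length at most $N_*$, let $\Delta_J$ be the translate of $\Delta_{|J|}$. For a finite interval $I$, define
$$Q_I=\sum_{\mathcal F}\ \bigotimes_{J\in\mathcal F}\Delta_J\ \otimes\bigotimes_{i\in I\setminus\bigcup\mathcal F}\boldsymbol\delta_0,$$
where $\mathcal F$ ranges over families of disjoint subintervals of $I$ of length at most $N_*$. By (b), only the empty family contributes to the total mass, which is therefore one. We prove $Q_I\ge0$ by an induction of the kind used for lattice gases (Scott and Sokal, 2005).

Fix a word $y$, and put $q_m=Q_{[1,m]}(y_1\dots y_m)$, with $q_0=1$. Splitting according to the interval that covers $m$, if any, gives $q_m=p_m+e_m$. Here
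$$p_m=\mathbb 1_{\{y_m=0\}}q_{m-1}+\sum_{n\le\min\{m,N_*\}}\mathbb 1_{\{y_{m-n+1}=\dots=y_m=1\}}\,w_nq_{m-n},$$
and $e_m$ is the sum of $\Delta_n(y_{m-n+1}\dots y_m)q_{m-n}$ over those $n$ for which this suffix is not the all-one word.

We claim that $q_m\ge(1-\frac1{2N_*})p_m\ge0$. Assume this for all smaller indices, so that every term of $p_m$ is non-negative. Take a non-zero term of $e_m$, and split its suffix into single zeros and maximal runs of ones. Applying the claim successively across these at most $N_*$ pieces, and then (d), gives
$$p_m\ge\tfrac12\,q_{m-n}\prod_iw_{n_i}\ge\tfrac12e^{\sqrt h}w_nq_{m-n}.$$
By (a), $|e_m|\le2N_*x_*^Ce^{-\sqrt h}p_m\le p_m/(2N_*)$ for large $x_*$. This proves the claim, so every $Q_I$ is a probability measure.

By (b), the marginal of $Q_I$ on a set $S$ involves only families all of whose members meet $S$. It is thus independent of $I$ once $I\supset S+[-N_*,N_*]$. These marginals are consistent and translation invariant, so they define a stationary sequence $(Z_i)$.

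*Assertions 1 and 2.* By (c), every family contributes non-negatively to $\mathbb P(Z_1=\dots=Z_N=1)$. The family $\{[1,N]\}$ contributes $w_N\ge e^{-x}$, which proves assertion 1.

The sum over all families containing a given interval $J$ is
$$Q_{I_-}\otimes\Delta_J\otimes Q_{I_+},\quad\text{which has norm }\|\Delta_J\|,\tag{17}$$
where $I_-$ and $I_+$ are the parts of $I$ on either side of $J$. Hence $\mathbb P(Z_0=1)\le\sum_nn\|\Delta_n\|\le x_*^Ce^{-h}$, which proves assertion 2.

*Assertion 3.* Put
$$\zeta=\sum_nn\|\Delta_n\|e^{\lambda(k_n^+)^b}\le x_*^Ce^{-(1-c_2^b)h}.$$
Let $S_-=[-m,0]$ and $S_+=[k,k+m]$. Write the law on $S_-$ as $\sum_{i\ge0}\nu_i^-$. For $i\ge1$, the term $\nu_i^-$ collects the families in which a member contains $0$ and ends at $i$. The remaining term $\nu_0^-$ is a marginal of $Q_{[-m-N_*,0]}$, so it has norm one.

A member of length $n$ contributes to $\nu_i^-$ only if $i<n$. It also needs $i<k_n$, since otherwise its last window is unobserved. By (17),
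$$\sum_{i\ge1}e^{\lambda i^b}\|\nu_i^-\|\le\zeta.$$
Define $\nu_j^+$ on $S_+$ symmetrically, using members that contain $k$ and start at $k-j$. The same bound holds.

The joint law on $S_-\cup S_+$ is
$$\sum_{i+j<k}\nu_i^-\otimes\nu_j^++\nu^{\mathrm{span}},$$
where $\nu^{\mathrm{span}}$ collects the families with a member covering $[0,k]$. By (b), such a member of length $n$ contributes only if $k<k_n^+$. Thus (17) gives $\|\nu^{\mathrm{span}}\|\le\zeta e^{-\lambda k^b}$.

Since $i^b+j^b\ge k^b$ whenever $i+j\ge k$, the joint law differs in norm from the product of its marginals by at most
$$\|\nu^{\mathrm{span}}\|+\sum_{i+j\ge k}\|\nu_i^-\|\|\nu_j^+\|\le(3\zeta+\zeta^2)e^{-\lambda k^b}.$$
Letting $m\to\infty$ proves assertion 3. ∎

### A.5 Proof of Theorem 2

Assumptions 1 and 2 are immediate for (3). We construct a stream, and find $u\in(a\kappa,1)$ and $0<\vartheta<2(u-a\kappa)/\kappa$, such that for all large $t$,
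$$\mathbb P\big(K_i^\kappa\ge t^u\text{ for all }1\le i\le N_t\big)\ge e^{-\vartheta t\log t}.\tag{18}$$
By hypothesis, there is $c_-<1$ such that $N_t\le c_-\sum_{s\le t}n_s^*$ for large $t$.

*Regime (M).* Let $X_{i+1}=X_i$ with probability $e^{-\lambda}$, and otherwise draw $X_{i+1}$ afresh from $G$. The chain $(X_i,\epsilon_i)$ satisfies (M) with $V=1$ and $C_0=2$. The probability in (18) is at least $\exp(-Ct^u-\lambda N_t)$, and $\lambda N_t\le2c_-\chi t\log t$. It suffices to take $\vartheta\in(2c_-\chi,2\chi)$ and then $u$ close to one.

*Regimes (G) and (S).* Take $u=(1+a\kappa)/2$ in (G), and $u$ close to one in (S). For $j\ge j_0$, with $j_0$ large, take independent sequences $Z^{(j)}$ from Lemma 3, with $x_*=2^j$ and $h_j=2^{ju}$. Let $J_i$ be the largest $j$ with $Z_i^{(j)}=1$, or $0$ if there is none. It is almost surely finite by assertion 2.

Choose $c>0$ so that $G(|X|^{2\kappa}\ge ch_j)\ge e^{-h_j/4}$ for all $j\ge j_0$, and let $G_j$ be $G$ conditioned on this event. Then, as measures,
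$$\sum_{j\ge j_0}\mathbb P(J_0=j)\,G_j\le\Big(\sum_{j\ge j_0}e^{-h_j/4}\Big)G\le\tfrac12G.$$
Hence there is a probability measure $G_0$ with $\sum_j\mathbb P(J_0=j)G_j=G$, the sum now including $j=0$. Given $(J_i)$, draw the $X_i$ independently from $G_{J_i}$.

The stream is stationary, and its regressors have marginal $G$. It is a coordinatewise function of the $Z^{(j)}$ and of an independent i.i.d. sequence. For a coordinatewise function of countably many independent sequences, $\beta(k)$ is at most the sum of their coefficients (Bradley, 2005, Theorem 5.2). Assertion 3 therefore gives $\beta(k)\le e^{-\lambda k^b}$.

Given $t$, put $x=\vartheta t\log t$ and choose $j$ with $x\le2^j<2x$. Then $ch_j\ge t^u$ for large $t$, and
$$\ell_{h_j}(x)\sim\frac{\vartheta(1-u)}{\lambda\log2}\,t\log^2t\quad\text{in (G)},\qquad\quad\ell_{h_j}(x)\sim\frac{(\vartheta t\log t/\lambda)^{1/b}}{1-2^{1-1/b}}\quad\text{in (S)}.$$
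Let $\vartheta$ approach $2(u-a\kappa)/\kappa$, and in (S) let $u$ approach one. By (1), the limiting ratio of $\ell_{h_j}(x)$ to $\sum_{s\le t}n_s^*$ then approaches one. We can therefore fix $u$, $\vartheta$ and $c_0$ so that $N_t\le c_0\ell_{h_j}(x)$ for all large $t$. Assertion 1 gives (18).

*Divergence.* On the event in (18), uniformly in $s\le t$,
$$\gamma_s\bar K_s\ge t^{(u-a\kappa)/\kappa-o(1)}.$$
Given the regressors, $\theta_s$ is an affine function of the independent errors. The coefficient of $\epsilon_1$ is
$$\psi_s=\frac{\gamma_1X_1}{n_1}\prod_{r=2}^s(1-\gamma_r\bar K_r).$$
Consequently, for every $\theta_0$,
$$\delta_t\ge\mathbb E\psi_t^2\ge\exp\Big(\big(2(u-a\kappa)/\kappa-\vartheta-o(1)\big)\,t\log t\Big).$$

The coefficient of $\epsilon_1$ in $\bar\theta_t$ is $N_t^{-1}\sum_{s=1}^{t-1}n_{s+1}\psi_s$. On the same event, the moduli of successive terms grow by a factor of at least three. The coefficient thus has modulus at least $n_t|\psi_{t-1}|/(2N_t)\ge|\psi_{t-1}|/(2t)$, and the same lower bound holds for $\bar\delta_t$. ∎
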